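# Regulation of Linearized Mixed-Autonomy Traffic from Noisy Vehicle Counts: A Critical Road Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based ramp metering of human-driven vehicles (HVs) and autonomous vehicles (AVs) has been designed around a measurement that distinguishes the two classes. This paper determines when ordinary vehicle counters can replace it in the linearized, congested, two-class Aw-Rascle-Zhang model. We assume that AVs are the slower class, keep at least the spacing of HVs, and satisfy a relaxation-time inequality. There is then a positive critical road length. On longer roads, one suitably placed counter supports exponential convergence to the set of steady states. On shorter roads with rationally independent wave round-trip times, no finite number of generically placed counters is enough. For every causal controller, event-triggered or not, arbitrarily small measurement errors allow exponential growth at the open-loop rate of short waves. The failure is arithmetic: if the two relaxation lengths differ, two counters at exactly one third and two thirds of the road suffice at every length. We also give a lower bound on the noise gain, and a sufficient condition under which proportional feedback from one density detector stabilizes the equilibrium. For published vehicle parameters and an AV share near 53%, a 1 km road is shorter than the critical length.

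## I. Introduction

A ramp meter can react only to what its sensors report. In mixed-autonomy traffic, HVs and AVs drive differently but look alike to a roadside counter. This paper asks how far the regulation results for such traffic extend when counts are the only information available.

### A. Mixed-autonomy traffic modeling and control

Yu and Krstic [1] applied backstepping to the Aw-Rascle-Zhang (ARZ) model. Burkhardt, Yu and Krstic [2] treated two classes coupled through area occupancy, and obtained finite-time stabilization with an outlet ramp and an inlet observer. Zhang and Yu [3] developed event-triggered control (ETC) for the mixed-autonomy version. Motivated by the sparse data available from loop detectors and cameras, they also formulated an observer-based ETC, whose analysis they left open. Observer-based ETC has since advanced for 2×2 hyperbolic systems [4] and for abstract linear systems [5].

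The observers in [2], [3] measure the upstream-traveling wave at the inlet. The boundary conditions fix both the total density and the total flow there. The measured wave therefore appears only in how the flow is split between HVs and AVs, which a counter does not record. The natural remedy is to install counters along the road.

### B. Control with point sensors

Known limits of boundary stabilization include systems for which static local feedback fails on long domains [6, Sec. 5.6]. For strings, the quality of pointwise observation depends on arithmetic properties of the geometry [7]. Frequency-domain criteria for systems with several delays are given in [8], [9].

Our tools are classical. They are the link between stabilization and coprime factors [10], the corona theorem [11], the polygon criterion for zeros of exponential sums [12], and quantitative forms of Kronecker's theorem [13]. These tools test a given set of sensors. We use the wave structure of mixed traffic to decide whether any number of generically placed counters can pass the test.

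### C. Contribution

All results concern the linearized model under Assumptions 1 and 2 below.

- For each counter placement, Theorems 1 and 2 identify the best exponential rate achievable in the presence of measurement errors.
- Theorem 3 is the main result. Above a critical length, one counter suffices. Below it, with rationally independent round-trip times, almost every placement of any number of counters fails to keep the state bounded.
- Theorem 4 bounds the noise gain on such short roads from below, with a constant independent of the number of counters.
- Theorems 5 and 6 give two sensor layouts that avoid the obstruction, each under one further explicit condition.

Section II presents the model. Section III gives a controller and the matching lower bound. Section IV studies counter placement. Section V applies the results to the parameters of [3], and Section VI concludes.

## II. Mixed-Autonomy Traffic PDE Model

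For $i\in\{\mathrm h,\mathrm a\}$ and $x\in[0,L]$, the model of [3] is

$$\partial_t\rho_i+\partial_x(\rho_iv_i)=0,\qquad (\partial_t+v_i\partial_x)\big(v_i-V_{e,i}(AO)\big)=\frac{V_{e,i}(AO)-v_i}{\tau_i}.$$

Here $AO=(a_{\rm h}\rho_{\rm h}+a_{\rm a}\rho_{\rm a})/W$ is the area occupancy, the impact area $a_i$ is proportional to the spacing of class $i$, and $V_{e,i}'<0$. Both densities and the total flow are held at equilibrium at the inlet. The ramp meter sets the total flow at the outlet.

### A. Linearization and traffic waves

Fix an equilibrium with both densities $\rho_i^\star$ positive. From now on, $v_i$ denotes the equilibrium speed. Let $\rho\in\mathbb R^2$ collect the density perturbations, and let $z_i$ be $\rho_i^\star$ times the linearized deviation of the speed from $V_{e,i}(AO)$. Put

$$b_i=-\rho_i^\star V_{e,i}'(AO^\star)/W>0,\qquad A=\operatorname{Diag}\{v_{\rm h},v_{\rm a}\}-b\,a^{\mathsf T}.$$

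The state $X=(\rho,z)$ and the total flow perturbation $q=\mathbf 1^{\mathsf T}(A\rho+z)$ satisfy

$$\begin{aligned}&\partial_t\rho+\partial_x(A\rho+z)=0,\qquad \partial_tz_i+v_i\partial_xz_i=-z_i/\tau_i,\\ &\rho(0,t)=0,\qquad q(0,t)=0,\qquad q(L,t)=U(t).\end{aligned}\tag{1}$$

**Assumption 1.** We have $v_{\rm h}>v_{\rm a}>0$ and $a_{\rm a}\ge a_{\rm h}$. The traffic is congested, meaning that $A$ has an eigenvalue $\lambda_4=-\mu<0$.

**Assumption 2.** The relaxation times satisfy $\tau_{\rm h}(v_{\rm h}+\mu)\le\tau_{\rm a}(v_{\rm a}+\mu)$.

Both assumptions are in force throughout, and both hold in the baseline experiment of [3].

The polynomial $\det(\lambda-A)$ is positive at $v_{\rm h}$ and negative at $v_{\rm a}$. Thus the other eigenvalue $\lambda_2$ of $A$ lies in $(v_{\rm a},v_{\rm h})$. System (1) has four waves $j\in\{\mathrm h,\mathrm a,2,4\}$, with speeds $\lambda_{\rm h}=v_{\rm h}$, $\lambda_{\rm a}=v_{\rm a}$, $\lambda_2$ and $\lambda_4$. Define

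$$\nu_j=\frac1{\lambda_j}+\frac1\mu,\qquad \kappa_i=\frac{\mu}{\tau_i(v_i+\mu)},\qquad \kappa_2=\kappa_4=0 .$$

For $j\ne4$, $\nu_jL$ is the time of a round trip that goes downstream on wave $j$. We have $0=\nu_4<\nu_{\rm h}<\nu_2<\nu_{\rm a}$ and $\kappa_{\rm a}\le\kappa_{\rm h}$.

Let $\epsilon_{\rm h}=1$, $\epsilon_{\rm a}=-1$, $f_{\rm h}=(1,0)^{\mathsf T}$ and $f_{\rm a}=(0,-1)^{\mathsf T}$. Set

$$g_{\rm h}=v_{\rm h}-v_{\rm a}+b_{\rm a}(a_{\rm a}-a_{\rm h}),\qquad g_{\rm a}=v_{\rm h}-v_{\rm a}+b_{\rm h}(a_{\rm a}-a_{\rm h}),$$

$$u_i=v_i-\epsilon_ig_i,\qquad c_i=\frac{g_i}{v_i+\mu}.$$

Then $c_i>0$ and $u_{\rm h}\le v_{\rm a}<v_{\rm h}\le u_{\rm a}$. Inverting a 2×2 matrix gives

$$\mathbf 1^{\mathsf T}(\lambda-A)^{-1}f_i=\frac{\epsilon_i(\lambda-u_i)}{(\lambda-\lambda_2)(\lambda+\mu)}.\tag{2}$$

The inlet conditions say that $X(0,t)$ is a multiple of $\mathbf e=(0,0,1,-1)^{\mathsf T}$. Decompose $\mathbf e=\sum_j\mathbf e_j$ along the four characteristic directions, and let $\alpha_j$ be the total flow of $\mathbf e_j$. The total density of $\mathbf e_j$ is $\alpha_j/\lambda_j$. Since $\mathbf e$ has zero total flow and zero total density,

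$$\sum_j\alpha_j=0,\qquad \sum_j\nu_j\alpha_j=0.\tag{3}$$

For $i\in\{\mathrm h,\mathrm a\}$ we have $\mathbf e_i=((v_i-A)^{-1}f_i,f_i)$. Hence (2) and (3) give

$$\alpha_i=\frac{v_ic_i}{v_i-\lambda_2},\qquad \alpha_4=-\frac{\mu(c_{\rm h}+c_{\rm a})}{\lambda_2+\mu},\qquad \alpha_2=-\alpha_{\rm h}-\alpha_{\rm a}-\alpha_4.\tag{4}$$

In particular $\alpha_{\rm h}>0$, $\alpha_{\rm a}<0$ and $\alpha_4<0$. Eliminating $\alpha_2$ from (3) yields

$$\nu_2|\alpha_4|=(\nu_2-\nu_{\rm h})|\alpha_{\rm h}|+(\nu_{\rm a}-\nu_2)|\alpha_{\rm a}|.\tag{5}$$

Because $\alpha_4\ne0$, the boundary conditions determine the incoming waves from the outgoing ones. We use two known facts, with $\|\cdot\|$ denoting the $L^2(0,L)$ norm.

1. For $X_0\in L^2$ and $U\in L^2_{\rm loc}$, system (1) has a unique solution in $C([0,\infty);L^2)$. On a bounded time interval, its norm and the $L^2$ norm of its trace at any $x$ are at most $C(\|X_0\|+\|U\|_{L^2})$ [6], [14].
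2. Full-state backstepping produces an input $U^0$ with $\|U^0\|_{L^2}\le C\|X_0\|$. This input and its solution $X^0$ vanish for $t\ge L/v_{\rm a}+L/\mu$ ([2]; Theorem 1 of [3]).

### B. Vehicle counters and control objective

A *placement* is a point $\mathbf x=(x_1,\dots,x_m)\in(0,L)^m$ with $m\ge1$. We also write $x_0=L$. The counters report

$$y_k(t)=q(x_k,t)+n_k(t),\qquad k=1,\dots,m,$$

where $n_k$ is a measurement error.

A *controller* is any causal map from $y\in L^2_{\rm loc}$ to $U\in L^2_{\rm loc}$. It may be nonlinear or discontinuous, have unlimited memory, and know all parameters and positions exactly. Zeno-free observer-based ETC fed by the counters is a special case. The input needs the positive time $(L-x_k)/\mu$ to reach counter $k$, so the closed loop has a unique solution by the method of steps.

The steady states of (1) form a line, and all of them have $q\equiv0$. Counters cannot distinguish them. We therefore measure performance by $|X|_*$, the $L^2$ distance from $X$ to this line. A lower bound on $|X|_*$ is also a lower bound on $\|X\|$.

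### C. Exponential solutions

Let $e^{st}\Phi(x,s)$ solve the differential equations in (1) with $\Phi(0,s)=\mathbf e$. The function $\Phi$ is entire in both variables, and $\Phi(\cdot,0)$ spans the steady states. Its $z$-part is $\sum_if_ie^{-\beta_ix}$, where

$$\beta_i=(s+1/\tau_i)/v_i,\qquad \beta_2=s/\lambda_2,\qquad \beta_4=-s/\mu .$$

Let $H(x,s)$ be the total flow of $\Phi$, and let $M(x,s)$ be the integral of its total density over $[0,x]$. Conservation of vehicles gives $H=-sM$. Put $G=e^{-sx/\mu}H$.

**Lemma 1.** *(i) On each half-plane $\operatorname{Re}s\ge-C$, uniformly in $x\in[0,L]$, the function $e^{-sx/\mu}\Phi$ is bounded and*

$$G=G_\infty+O(1/|s|),\qquad G_\infty(x,s)=\sum_j\alpha_je^{-\nu_j(s+\kappa_j)x}.\tag{6}$$

*(ii) The Laplace transform of $M$ in $x$, with variable $\zeta$, is*

$$\sum_i\frac{\epsilon_i\beta_i(s+u_i\zeta)}{\zeta(\zeta+\beta_i)(s+\lambda_2\zeta)(s-\mu\zeta)}=-\frac{P_s(\zeta)}{\lambda_2\mu\prod_j(\zeta+\beta_j)},\tag{7}$$

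*where $P_s$ is a polynomial of degree at most one. If $\operatorname{Re}s\ge0$, then $P_s\not\equiv0$.*

*Proof.* The density part of $\Phi$ solves $s\rho+A\rho'+z'=0$ with $\rho(0)=0$. For large $|s|$,

$$\rho=\sum_i\big(e^{-\beta_ix}-e^{-sxA^{-1}}\big)(s/\beta_i-A)^{-1}f_i .$$

Since $s/\beta_i=v_i+O(1/|s|)$, we obtain $\Phi=\sum_j(\mathbf e_j+O(1/|s|))e^{-\beta_jx}$. Part (i) follows from $\beta_j+s/\mu=\nu_j(s+\kappa_j)$.

The transform of $\rho$ is $(s+\zeta A)^{-1}\sum_if_i\beta_i/(\zeta+\beta_i)$. Together with (2), this gives (7), where

$$P_s(\zeta)=(\beta_{\rm h}u_{\rm h}-\beta_{\rm a}u_{\rm a})\zeta+s(\beta_{\rm h}-\beta_{\rm a})+\beta_{\rm h}\beta_{\rm a}(u_{\rm h}-u_{\rm a}).$$

Let $\operatorname{Re}s\ge0$. If $\beta_{\rm h}=\beta_{\rm a}$, the leading coefficient is nonzero. Otherwise,

$$P_s(-\beta_{\rm a})=-(\beta_{\rm h}-\beta_{\rm a})(g_{\rm a}s+u_{\rm a}/\tau_{\rm a})/v_{\rm a}\ne0.\qquad∎$$

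By Cauchy's estimates, the $s$-derivatives of $G$ are also bounded on such half-planes, and (6) may be differentiated in $s$.

## III. Boundary Controller Design and Its Limit

**Definition 1.** A real number $\sigma$ is *hidden* from the placement $\mathbf x$ if

$$\inf_{\operatorname{Re}s=\sigma}\ (1+|s|)\sum_{k=0}^m|M(x_k,s)|=0 .$$

The supremum of the hidden numbers is denoted by $\omega^\star(\mathbf x)$, with $\sup\emptyset=-\infty$.

By (6), $\sigma$ is hidden exactly when at least one of the following holds on the line $\operatorname{Re}s=\sigma$.

- **(F)** The functions $M(x_k,\cdot)$, $0\le k\le m$, have a common zero.
- **(H)** Along some sequence with $|s|\to\infty$, all $G_\infty(x_k,s)$, $0\le k\le m$, tend to zero.

For $s_0>0$, consider the entire functions

$$D_k(s)=-(s+s_0)e^{-sL/\mu}M(x_k,s).$$

They are bounded and uniformly continuous on each right half-plane. As $\operatorname{Re}s\to\infty$, $D_0\to\alpha_4$ and $D_k\to0$ for $k\ge1$. Since $s_0$ can be taken arbitrarily large, the hidden set is closed and bounded above.

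### A. Output-feedback design

The construction below is the standard coprime-factor design [10], with the steady states factored out.

**Theorem 1.** *For every $\omega>\omega^\star(\mathbf x)$, there is a linear time-invariant controller such that*

$$|X(t)|_*\le Ce^{\omega t}\Big(\|X_0\|+\|e^{-\omega\,\cdot}n\|_{L^2(0,t)}\Big),\qquad t\ge0.\tag{8}$$

*Proof.* Take $s_0>|\omega|$. Then $\sum_k|D_k|$ is bounded away from zero on $\operatorname{Re}s\ge\omega$. Indeed, a sequence along which it tended to zero would have bounded real parts, and any limit of these would be hidden by uniform continuity.

The corona theorem [11] states that finitely many bounded analytic functions on a half-plane with such a lower bound satisfy

$$\sum_{k=0}^mW_kD_k=1$$

for some bounded analytic $W_k$. We apply it on $\operatorname{Re}s>\omega$ and symmetrize so that $W_k(\bar s)=\overline{W_k(s)}$. Since $W_0\to1/\alpha_4$ as $\operatorname{Re}s\to\infty$, the law

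$$\hat U=-W_0^{-1}\sum_{k=1}^mW_k\hat y_k\tag{9}$$

defines a causal controller. Hats denote Laplace transforms in time.

By causality, it suffices to treat errors with $e^{-\omega t}n\in L^2(0,\infty)$. Let $q_k^0$ be the flow of $X^0$ at $x_k$, and define

$$\hat\eta=-W_0\hat U^0-\sum_{k=1}^mW_k(\hat q^0_k+\hat n_k),\qquad \hat U=\hat U^0+D_0\hat\eta .$$

The difference $X-X^0$ starts from zero, so its transform is a scalar multiple of $\Phi$. The outlet condition identifies it as

$$\hat X-\hat X^0=\frac{s+s_0}{s}e^{-sL/\mu}\,\Phi\,\hat\eta .$$

Therefore $\hat y_k=\hat q_k^0+\hat n_k+D_k\hat\eta$, and (9) holds. By uniqueness, this is the closed-loop solution.

Up to a multiple of $\Phi(\cdot,0)$, the last display equals $\Psi\hat\eta$, where

$$\Psi(x,s)=\big[(s+s_0)e^{-sL/\mu}\Phi(x,s)-s_0\Phi(x,0)\big]/s .$$

This function is entire in $s$ and bounded on $\operatorname{Re}s\ge\omega$. The Paley–Wiener theorem bounds the $L^2(0,\infty)$ norms of $e^{-\omega t}|X(t)|_*$ and $e^{-\omega t}U(t)$ by $C(\|X_0\|+\|e^{-\omega\,\cdot}n\|_{L^2})$.

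Steady states solve (1) with $U=0$. Hence, for $0\le t-t'\le1$,

$$|X(t)|_*\le C\big(|X(t')|_*+\|U\|_{L^2(t',t)}\big).$$

Averaging over $t'\in[t-1,t]$, or taking $t'=0$ when $t\le1$, proves (8). ∎

### B. Lower bound for arbitrary controllers

**Theorem 2.** *Let $\sigma$ be hidden. Fix any controller, any $\delta>0$ and any continuous function $\bar n:[0,\infty)\to(0,\infty)$.*

*(i) There are a continuous initial state with $\sup|X_0|\le\delta$ and errors with $|n_k(t)|\le\bar n(t)$ such that*

$$\limsup_{t\to\infty}t^{-1}\ln|X(t)|_*\ge\sigma .$$

*(ii) If $\sigma>0$ and (H) holds, then $|X(t)|_*$ is unbounded for some real-analytic initial state with $\sup|X_0|\le\delta$ and some errors that are bounded by $\delta$ and tend to zero.*

*Proof.* Suppose first that (F) holds at $s$. If $s\ne0$, let $Z$ be the real or the imaginary part of $e^{st}\Phi$. If $s=0$, let $Z=\partial_s(e^{st}\Phi)|_{s=0}$. In either case $Z$ solves (1) with $U=0$ and has zero flow at every counter. Its $z_{\rm h}$-component shows that, for a suitable choice, $\limsup t^{-1}\ln|Z(t)|_*=\sigma$.

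Two opposite small multiples of $Z(0)$ produce the same readings and the same input. The two solutions differ by a multiple of $Z$, so one of them proves (i).

Now suppose that (H) holds along $\sigma+\mathrm i\xi_l$. Along a subsequence, $G(L,s+\mathrm i\xi_l)$ converges locally uniformly to a nonzero exponential sum that vanishes at $\sigma$. Hurwitz's theorem and uniform continuity give a sequence $\mathcal S$ of zeros of $H(L,\cdot)$ along which

$$|s|\to\infty,\qquad \operatorname{Re}s\to\sigma,\qquad H(x_k,s)\to0\quad(1\le k\le m).$$

For these $s$, the function $Z_s=\operatorname{Re}(e^{st}\Phi)$ solves (1) with $U=0$. Its flow at $x_k$ is at most $|H(x_k,s)|e^{t\operatorname{Re}s}$ in modulus. For large $|s|$ in a fixed vertical strip,

$$\sup_x|Z_s(x,t)|\le Ce^{t\operatorname{Re}s},\qquad |Z_s(t)|_*\ge ce^{t\operatorname{Re}s}.\tag{10}$$

The first bound is Lemma 1. For the second, the $z_{\rm h}$-component of $e^{-t\operatorname{Re}s}Z_s$ is $e^{-x\operatorname{Re}\beta_{\rm h}}\cos((t-x/v_{\rm h})\operatorname{Im}s)$. Its norm stays away from zero, while its inner product with the steady profile tends to zero, uniformly in $t$.

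For $l=1,2,\dots$, we choose $Z_l=\delta_lZ_{s_l}$ with $s_l\in\mathcal S$ and $|\operatorname{Re}s_l-\sigma|\le1/l$, and times $t_l>t_{l-1}+1$ with $t_0=0$, so that:

1. $\sup|Z_l(\cdot,0)|\le2^{-l}\delta$;
2. $\|Z_l(t_{l'})\|\le2^{-l}|Z_{l'}(t_{l'})|_*$ for $1\le l'<l$;
3. $|Z_l(t_l)|_*\ge e^{(\sigma-2/l)t_l}$;
4. on $[0,t_l]$, the flow of $Z_l$ at each counter is at most $2^{-l}\bar n(t)$ in modulus.

By (10), a small $\delta_l$ ensures items 1 and 2, and a large $t_l$ then ensures item 3. Neither choice depends on $s_l$. Item 4 follows by taking $s_l$ far along $\mathcal S$.

For signs $\varsigma_l=\pm1$, set

$$X_0=\sum_l\varsigma_lZ_l(0),\qquad n_k(t)=-\sum_l\varsigma_l\mathbf 1_{[0,t_l]}(t)\,q[Z_l](x_k,t).$$

These satisfy the required bounds. Let $X^{(l-1)}$ be the closed-loop solution obtained by keeping only the first $l-1$ terms of both sums. Up to time $t_l$, the remaining terms do not change the readings. Causality and uniqueness give

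$$X=X^{(l-1)}+\sum_{l'\ge l}\varsigma_{l'}Z_{l'}\qquad\text{on }[0,t_l].$$

Choose $\varsigma_l$ successively so that $|X^{(l-1)}(t_l)+\varsigma_lZ_l(t_l)|_*\ge|Z_l(t_l)|_*$. One sign does this, by the triangle inequality. Item 2 then gives $|X(t_l)|_*\ge\frac12|Z_l(t_l)|_*$, and item 3 proves (i).

For (ii), take $\bar n=\delta$ and change the order of the choices. First choose $s_l$ with $\operatorname{Re}s_l>0$ and $|H(x_k,s_l)|\le2^{-l}\delta/l$. Define $t_l$ by $\delta_le^{t_l\operatorname{Re}s_l}=l$, so that item 4 holds. Take $\delta_l$ so small that $t_l>t_{l-1}+1$, item 2 holds, and item 1 holds for the analytic extension to the disc $|x|\le L+1$. Then $X_0$ is analytic, $n(t)\to0$, and $|X(t_l)|_*\ge cl/2$. ∎

Thus $\omega^\star(\mathbf x)$ is the optimal exponent for every placement. The envelope $\bar n$ may decay faster than any exponential.

## IV. Counter Placement

### A. Dominant waves

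On the line $\operatorname{Re}s=\sigma$, the four terms of $G_\infty$ have moduli

$$r_j(x,\sigma)=|\alpha_j|e^{-\nu_j(\sigma+\kappa_j)x}.$$

Wave $j$ *dominates* at $(x,\sigma)$ if $r_j$ exceeds the sum of the other three moduli. If no wave dominates, we say that $\sigma$ is *balanced* at $x$. Equivalently, the $r_j$ are the side lengths of a closed, possibly degenerate, polygon. By the triangle inequality, (H) requires $\sigma$ to be balanced at $x_0,\dots,x_m$.

Let $\sigma_L$ be the unique real solution of

$$r_{\rm h}(L,\sigma)+r_{\rm a}(L,\sigma)+r_2(L,\sigma)=|\alpha_4|.\tag{11}$$

Wave 4 dominates at $(L,\sigma)$ exactly when $\sigma>\sigma_L$.

**Definition 2.** The *critical length* is

$$L_c=\sup\{L\ge0:\ \text{some }\sigma\ge0\text{ is balanced at every }x\in[0,L]\}.$$

**Lemma 2.** *Let $x\ge0$ and $\sigma\ge0$.*

*(i) Wave $\mathrm h$ does not dominate at $(x,\sigma)$.*

*(ii) If wave $\mathrm a$ or wave 2 dominates at $(x,\sigma)$, it dominates at $(x,\sigma')$ for all $\sigma'\in[0,\sigma]$.*

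*(iii) The sum $r_{\rm h}+r_{\rm a}+r_2$ is strictly decreasing in $x$, while $r_4$ is constant.*

*Proof.* For (i), we find weights $0\le w_j\le|\alpha_j|$, $j\ne\mathrm h$, with

$$\sum_{j\ne\rm h}w_j=\alpha_{\rm h},\qquad \sum_{j\ne\rm h}\nu_jw_j=\nu_{\rm h}\alpha_{\rm h}.$$

If $\alpha_2\le0$, take $w_j=|\alpha_j|$ and use (3). If $\alpha_2>0$, take $w_2=0$, $w_{\rm a}=\alpha_{\rm h}\nu_{\rm h}/\nu_{\rm a}$ and $w_4=\alpha_{\rm h}-w_{\rm a}$. These are admissible because (3) gives

$$\nu_{\rm a}|\alpha_{\rm a}|=\nu_{\rm h}\alpha_{\rm h}+\nu_2\alpha_2,\qquad \nu_{\rm a}|\alpha_4|=(\nu_{\rm a}-\nu_{\rm h})\alpha_{\rm h}+(\nu_{\rm a}-\nu_2)\alpha_2 .$$

Since $\kappa_j\le\kappa_{\rm h}$, Jensen's inequality yields

$$\sum_{j\ne\rm h}r_j\ge\sum_{j\ne\rm h}w_je^{-\nu_j(\sigma+\kappa_{\rm h})x}\ge r_{\rm h}.$$

For (ii), every ratio $r_j/r_{\rm a}$ is nondecreasing in $\sigma$, because $\nu_{\rm a}$ is the largest $\nu_j$. Wave 2 can dominate only if $\alpha_2\ne0$. In that case,

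$$\partial_\sigma\frac{r_4+r_{\rm h}+r_{\rm a}}{r_2}=\frac{x}{r_2}\Big[\nu_2|\alpha_4|+(\nu_2-\nu_{\rm h})r_{\rm h}-(\nu_{\rm a}-\nu_2)r_{\rm a}\Big]\ge0$$

by (5) and $r_{\rm a}\le|\alpha_{\rm a}|$. Part (iii) is immediate. ∎

**Lemma 3.** *We have $L_c>0$, and $L_c<\infty$ if $|\alpha_2|\ne|\alpha_4|$.*

*(i) If $L<L_c$, then $\sigma_L>0$ and $\sigma_L$ is balanced at every $x\in[0,L]$.*

*(ii) If $L>L_c$, there is a nonempty open set $\mathcal O\subset(0,L)$ such that, for $x\in\mathcal O$, no $\sigma\ge0$ is balanced at both $x$ and $L$.*

*Proof.* The $\alpha_j$ sum to zero, and $\alpha_{\rm h}>0>\alpha_{\rm a},\alpha_4$. Hence each of $|\alpha_{\rm a}|$, $|\alpha_2|$, $|\alpha_4|$ is strictly less than the sum of the other three moduli. By continuity and Lemma 2(i), zero is balanced for small $x$. Thus $L_c>0$.

The sets of $\sigma\ge0$ balanced on $[0,L]$ are compact and nested. If $L_c=\infty$, they have a common point. Letting $x\to\infty$ at that point forces $\sigma=0$ and $|\alpha_2|=|\alpha_4|$.

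For (i), take $L_1>L$ and $\sigma\ge0$ balanced on $[0,L_1]$. By Lemma 2(iii), the left side of (11) at $\sigma$ exceeds $|\alpha_4|$, so $\sigma_L>\sigma$. At $\sigma_L$, waves $\mathrm h$, $\mathrm a$ and 2 do not dominate on $[0,L]$, by Lemma 2(i) and (ii). Wave 4 does not dominate, by (11) and Lemma 2(iii).

For (ii), take $\mathcal O=(0,L)$ if $\sigma_L<0$. Otherwise some wave dominates at $(x,\sigma_L)$ for $x$ in a nonempty open set $\mathcal O\subset(0,L)$. It is neither wave $\mathrm h$ nor wave 4. By Lemma 2(ii), it dominates there for all $\sigma\in[0,\sigma_L]$. Larger $\sigma$ are not balanced at $L$. ∎

### B. The critical length theorem

For an integer $N\ge1$, define

$$\Delta_N(\mathbf x)=\min\Big|\sum_{k=0}^m\sum_{j\ne4}J_{kj}\,\nu_jx_k\Big|,$$

where the minimum is over nonzero integer arrays with $|J_{kj}|\le N$. The next lemma is a localized Kronecker theorem of the kind studied in [13]. We prove it to show that its constant does not depend on $m$.

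**Lemma 4.** *Suppose that $\sigma\ge0$ is balanced at $x_0,\dots,x_m$ and that $\Delta_N>0$. Every closed interval $I$ of length $4\pi/\Delta_N$ contains a point $\xi$ with*

$$|G_\infty(L,\sigma+\mathrm i\xi)|^2+\frac1m\sum_{k=1}^m|G_\infty(x_k,\sigma+\mathrm i\xi)|^2\le\frac{18\pi^2}{N^2}\sum_j\alpha_j^2 .$$

*Proof.* Closing and rotating each polygon gives phases $\phi_{kj}$ such that

$$\alpha_4+\sum_{j\ne4}\alpha_je^{-\nu_j(\sigma+\kappa_j)x_k}e^{-\mathrm i\phi_{kj}}=0 .$$

Put $\theta_{kj}=\xi\nu_jx_k-\phi_{kj}$. By the Cauchy–Schwarz inequality, it suffices to find $\xi\in I$ with

$$V(\xi):=\sum_{j\ne4}\Big(|e^{\mathrm i\theta_{0j}}-1|^2+\frac1m\sum_{k=1}^m|e^{\mathrm i\theta_{kj}}-1|^2\Big)\le\frac{18\pi^2}{N^2}.$$

Let $F(\theta)$ be $\big|\sum_{l=1}^N\sin\frac{\pi l}{N+1}\,e^{\mathrm il\theta}\big|^2$, normalized to have mean one. The polynomial $F(\theta)|e^{\mathrm i\theta}-1|^2$ has degree $N$ and mean $2-2\cos\frac\pi{N+1}\le\pi^2/N^2$.

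Set $\Pi(\xi)=\prod_{k,j}F(\theta_{kj})$. Both $\Pi$ and $\Pi V$ are nonnegative exponential sums whose nonconstant terms have frequencies of modulus at least $\Delta_N$. The constant term of $\Pi$ is 1, and that of $\Pi V$ is at most $6\pi^2/N^2$.

Selberg's functions [15] are integrable functions $S_-\le\mathbf 1_I\le S_+$ with $\int S_\pm=|I|\pm2\pi/\Delta_N$, whose Fourier transforms vanish at angular frequencies of modulus at least $\Delta_N$. Integrating against them gives

$$\int_I\Pi\ge\frac{2\pi}{\Delta_N},\qquad \int_I\Pi V\le\frac{6\pi}{\Delta_N}\cdot\frac{6\pi^2}{N^2}.$$

Hence $\min_IV\le18\pi^2/N^2$. ∎

**Theorem 3.** *(i) Let $L<L_c$, and suppose that $\nu_{\rm h},\nu_{\rm a},\nu_2$ are rationally independent. For every $m\ge1$ and every placement outside a countable union of hyperplanes,*

$$\omega^\star(\mathbf x)=\sigma_L>0,$$

*and both conclusions of Theorem 2 hold with $\sigma=\sigma_L$ for every controller.*

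*(ii) Let $L>L_c$. For all but countably many $x_1$ in the set $\mathcal O$ of Lemma 3, one counter at $x_1$ supports a controller satisfying (8) with $\omega<0$.*

*Proof.* The entire function $M(L,\cdot)$ is not identically zero, so it has countably many zeros. For each zero $s$ with $\operatorname{Re}s\ge0$, Lemma 1(ii) shows that $M(\cdot,s)$ has finitely many zeros in $[0,L]$. Thus there is a countable set $\mathcal E$ such that (F) fails for all $\sigma\ge0$ whenever $x_1\notin\mathcal E$.

In (ii), Lemma 3 excludes (H) for all $\sigma\ge0$. The hidden set is closed, so $\omega^\star<0$ for $x_1\in\mathcal O\setminus\mathcal E$. Theorem 1 gives the controller.

In (i), rational independence implies that each nonzero array $J$ makes the sum defining $\Delta_N$ vanish on at most one hyperplane. Remove these hyperplanes, and those with $x_1\in\mathcal E$. Every remaining placement has $\Delta_N>0$ for all $N$.

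By Lemma 3, we may apply Lemma 4 with $\sigma=\sigma_L$ and $I=[N,N+4\pi/\Delta_N]$. Letting $N\to\infty$ proves (H) at $\sigma_L$. For $\sigma>\sigma_L$, (H) fails because wave 4 dominates at $L$, and (F) has been excluded. Hence $\omega^\star=\sigma_L$. ∎

**Remark 1.** In case (i), $\sigma_L$ is the upper limit of the real parts of the open-loop eigenvalues at high frequency. Generic counters therefore give no improvement in the growth rate of short waves. Every intended placement has arbitrarily small perturbations for which this happens.

**Remark 2.** The obstruction needs both classes. Single-class ARZ traffic with fixed inflow has one damped downstream wave and one upstream wave, with opposite flows at the inlet. The upstream wave then dominates at every $x>0$ for every $\sigma\ge0$.

### C. Lower bound on the noise gain

Say that a controller has *noise gain* $\Gamma$ if all its solutions satisfy

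$$\sup_t|X(t)|_*\le\psi(\|X_0\|)+\Gamma\sup_t\Big(\frac1m\sum_{k=1}^mn_k(t)^2\Big)^{1/2}\tag{12}$$

for some function $\psi$ with $\psi(0+)=0$. Estimate (8) with $\omega<0$ implies such a bound. The next result shows that a moderate gain requires an exact relation with small integer coefficients.

**Theorem 4.** *Let $L<L_c$. There are $c_0>0$ and $N_0$, depending only on $L$ and the traffic parameters, with the following property. If $N\ge N_0$ and $\Delta_N(\mathbf x)>0$, then (12) forces*

$$\Gamma\ge c_0N .$$

*It is enough to test (12) on multiples of one open-loop mode, of angular frequency at most $2N+4\pi/\Delta_N$.*

*Proof.* Apply Lemma 4 on $[N,N+4\pi/\Delta_N]$ and use (6). We obtain $s'=\sigma_L+\mathrm i\xi$ at which $|G(L,s')|$ and the root mean square of the $|G(x_k,s')|$ are $O(1/N)$. All constants are independent of the placement.

For $\operatorname{Re}s\ge0$, identity (5) gives

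$$\big|\nu_2G_\infty(L,s)+L^{-1}\partial_sG_\infty(L,s)\big|\ge\sum_i|\nu_2-\nu_i||\alpha_i|\big(1-e^{-\nu_i\kappa_iL}\big)>0 .$$

Thus $|\partial_sG(L,s')|$ is bounded below for large $N$. The second derivative is bounded, so Rouché's theorem gives a zero $s$ of $G(L,\cdot)$ with $|s-s'|=O(1/N)$. For large $N$, this zero has $\operatorname{Re}s>0$ and obeys the stated frequency bound. The root mean square of the $|H(x_k,s)|$ is at most $C/N$.

Consider the two initial states $\pm e^{-T\operatorname{Re}s}Z_s(0)$. Choose errors that cancel the counter flows of $\pm e^{-T\operatorname{Re}s}Z_s$ on $[0,T]$ and vanish afterwards. Their root mean square is at most $C/N$. The two inputs agree on $[0,T]$, so by (10) one solution has $|X(T)|_*\ge c$. Letting $T\to\infty$ in (12) gives $c\le\Gamma C/N$. ∎

### D. Two sensor layouts that avoid the obstruction

The exceptional placements in Theorem 3(i) cannot be dropped from its statement.

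**Theorem 5.** *Suppose that $\tau_{\rm h}v_{\rm h}\ne\tau_{\rm a}v_{\rm a}$. For every $L>0$, counters at $L/3$ and $2L/3$ support a controller satisfying (8) with $\omega<0$.*

*Proof.* By Theorem 1 and closedness of the hidden set, it suffices to show that no $\sigma\ge0$ is hidden.

Suppose that (H) holds. Passing to a subsequence and using (3), we find numbers $\zeta_j$ with

$$|\zeta_j|=e^{-\nu_j(\sigma+\kappa_j)L/3},\qquad \sum_j\alpha_j\zeta_j^{\,l}=0\quad(l=0,1,2,3).$$

It follows that $\alpha_j\prod_{j'\ne j}(\zeta_j-\zeta_{j'})=0$ for each $j$. If $\sigma>0$, then $|\zeta_4|$ differs from the other three moduli. If $\sigma=0$, the same is true of $|\zeta_{\rm h}|$, because $\nu_i\kappa_i=1/(\tau_iv_i)$. Both cases contradict (4).

Suppose that (F) holds at $s$. By (7), the sequence $M(lL/3,s)$ satisfies a linear recurrence of order four. It vanishes for $l=0,1,2,3$, and hence for all $l\ge0$. Every exponent occurring in the exponential polynomial $M(\cdot,s)$ must therefore share its real part with a different occurring exponent. By Lemma 1(ii), at most one of the four factors $\zeta+\beta_j$ in (7) is cancelled.

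If $\sigma>0$, only $\beta_4$ has negative real part, so its factor is the cancelled one. Then $\beta_2$ and $\beta_{\rm a}$ both occur. Their real parts differ, so they cannot both be matched by $\beta_{\rm h}$.

If $\sigma=0$, at least one of $\beta_{\rm h},\beta_{\rm a}$ occurs. Its real part $1/(\tau_iv_i)$ is shared by no other exponent. Thus (F) is also impossible. ∎

The second layout measures the total density perturbation $\varrho=\mathbf 1^{\mathsf T}\rho$ at the outlet. It does not distinguish the classes either, and it needs no observer.

**Theorem 6.** *Put $d_i=v_i(\epsilon_i-c_i)/\mu$, and suppose that*

$$\sum_i(c_i-|d_i|)\big(1-e^{-L/(\tau_iv_i)}\big)>0.\tag{13}$$

*Then the proportional law*

$$U(t)=\lambda_2\big(\varrho(L,t)+n(t)\big)\tag{14}$$

*satisfies (8) for some $\omega<0$, with $\|X(t)\|$ in place of $|X(t)|_*$.*

*Proof.* On $\mathbf e_4$, the quantity $q-\lambda_2\varrho$ equals $\alpha_4(1+\lambda_2/\mu)\ne0$. Thus (14) determines the incoming wave, and the closed loop is well posed. Its characteristic function is

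$$\chi(s)=e^{-sL/\mu}(\lambda_2\partial_xM+sM)(L,s).$$

Multiply the left side of (7) by $s+\lambda_2\zeta$ and take partial fractions. Since $\epsilon_{\rm h}+\epsilon_{\rm a}=0$, we obtain

$$\begin{aligned}\chi(s)&=\sum_i\epsilon_i\frac{s-\beta_iu_i}{s+\mu\beta_i}\big(1-e^{-\nu_i(s+\kappa_i)L}\big)\\&=\sum_i\Big[c_i\big(1-e^{-\nu_i(s+\kappa_i)L}\big)-d_i\kappa_i\int_0^{\nu_iL}e^{-(s+\kappa_i)t}\,dt\Big].\end{aligned}$$

For $\operatorname{Re}s\ge0$, the real part of $\chi$ is at least the left side of (13). By uniform continuity, $1/\chi$ is bounded on $\operatorname{Re}s\ge\omega$ for some $\omega<0$.

Let $\varrho^0$ be the outlet density of $X^0$. Substitution in (14) shows that the closed-loop solution is

$$\hat X=\hat X^0+e^{-sL/\mu}\Phi\,\hat\eta,\qquad \hat\eta=\frac{\hat U^0-\lambda_2(\hat\varrho^0+\hat n)}{\chi}.$$

By Lemma 1(i), $e^{-\omega t}\|X(t)\|$ and $e^{-\omega t}U(t)$ satisfy the same $L^2$ bounds as in Theorem 1. The averaging step of that proof gives the pointwise estimate. ∎

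## V. Case Study

### A. Parameter settings

The experiments in [3] use $V_{e,i}=V_i(1-(AO/\overline{AO}_i)^{\gamma_i})$ with the following values.

| Class | $V_i$ (km/h) | $v_i$ (km/h) | $\gamma_i$ | $\tau_i$ (s) | Spacing (m) |
|---|---|---|---|---|---|
| HV | 80 | 32 | 2.5 | 30 | 8 |
| AV | 60 | 15 | 2 | 60 | 15 |

We take the listed speeds as exact and vary the AV share $p$ at fixed occupancy. The penetration study in [3] fixes the inflow instead.

The AVs account for the fraction $\phi=15p/(8+7p)$ of the occupancy. In km/h,

$$a_{\rm h}b_{\rm h}=120(1-\phi),\quad a_{\rm a}b_{\rm a}=90\phi,\quad g_{\rm h}=17+42\phi,\quad g_{\rm a}=122-105\phi,$$

$$\mu-\lambda_2=73-30\phi,\qquad \lambda_2\mu=1320+1080\phi.\tag{15}$$

It follows that $75<\mu<88$, so Assumptions 1 and 2 hold for all $p\in(0,1)$. The values of $1/(\tau_iv_i)$ are $3.75$ and $4$ per km, so Theorem 5 applies.

Rational independence holds for all but countably many $p$. Indeed, a rational relation among $\nu_{\rm h},\nu_{\rm a},\nu_2$ puts $(1/\lambda_2,1/\mu)$ on a line with rational coefficients. By (15), this point determines $p$ and lies on the nondegenerate hyperbola

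$$1+36\Big(\frac1{\lambda_2}-\frac1\mu\Big)=\frac{3948}{\lambda_2\mu}.$$

Each line meets the hyperbola at most twice.

### B. Different AV penetration rates

The table gives rounded evaluations of (4) and of $L_c$.

| $p$ | $\alpha_{\rm h}$ | $\alpha_{\rm a}$ | $\alpha_2$ | $\alpha_4$ | $L_c$ (km) |
|---|---|---|---|---|---|
| 44% | 1.6301 | −0.9785 | 0.1152 | −0.7668 | 0.36 |
| 47% | 1.8055 | −0.8860 | −0.1706 | −0.7490 | 0.40 |
| 50% | 2.0020 | −0.8046 | −0.4656 | −0.7318 | 0.62 |
| 53% | 2.2235 | −0.7324 | −0.7759 | −0.7152 | 1.85 |

The inequality $L_c>1$ km in the last row can be checked directly. For $\sigma=0$ and $x\le1$ km, we have $r_{\rm a}<r_{\rm h}$ and

$$|r_2-r_4|<0.061<0.065<\alpha_{\rm h}e^{-3.75}+|\alpha_{\rm a}|e^{-4}\le r_{\rm h}+r_{\rm a}.$$

Together with Lemma 2(i), this shows that no wave dominates. The inequalities persist for slightly larger $x$ and nearby $p$.

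Theorem 3(i) therefore applies to the 1 km road of [3] for all but countably many $p$ in an open interval around 53%. At its center, (11) gives $\sigma_L\approx8.9\times10^{-4}\ \mathrm s^{-1}$, a doubling time of about 13 minutes.

### C. Density feedback

The bounds on $\mu$ give $(17+42\phi)/120\le c_{\rm h}<1$ and $c_{\rm a}\ge(122-105\phi)/103$. Hence

$$c_{\rm h}-|d_{\rm h}|\ge\frac{107c_{\rm h}-32}{75}\ge-0.23+0.49\phi,\qquad c_{\rm a}-|d_{\rm a}|\ge\frac{4c_{\rm a}-1}{5}\ge0.74-0.82\phi .$$

With $L$ in km, the ratio $R=(1-e^{-4L})/(1-e^{-3.75L})$ lies in $[1,16/15]$. The expression $-0.23+0.49\phi+R(0.74-0.82\phi)$ is affine in $\phi$ and positive at both $\phi=0$ and $\phi=1$. Thus (13) holds. For these vehicle parameters, the law (14) stabilizes the equilibrium at every AV share in $(0,1)$ and on every road length.

## VI. Conclusion and Future Work

For linearized mixed-autonomy traffic under Assumptions 1 and 2, the usefulness of vehicle counters changes at a critical road length. Above it, one counter can damp the waves. Below it, with rationally independent round-trip times, no number of generically placed counters prevents exponential growth under arbitrarily small errors. In that regime, no choice of observer or triggering rule can transfer the design of [3] to such counters with any tolerance to noise. Exactly spaced counters, or one density detector, avoid the obstruction under the conditions of Theorems 5 and 6.

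The lower bounds use the inlet conditions of [2], [3], nonzero measurement errors and, in Theorem 3, arbitrarily short waves. Theorem 4 is a finite-frequency version. The positive results use continuous-time inputs. Their event-triggered implementation, the borderline case $L=L_c$, and the nonlinear model are not treated here.
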